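# The Memory Cost of Sketching for Co-Clustering Sparse Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection and random sampling make spectral co-clustering practical on large directed networks, but both use memory linear in the number of nodes $n$. We determine how small an arbitrary sketch can be when it may be refined over any number of passes. Consider the two-cluster stochastic co-block model with constant mean degree $d$ and signal strength $\theta$. To detect the clusters, or to decide whether two given nodes share one, the product of passes and memory must be at least $n^{\gamma-o(1)}$. Here $\gamma=1$ if $d\theta^4\le1$, and $\gamma=\log d/(2\log(d\theta^2))$ otherwise. The exponent is attained. Thus polynomial savings in memory begin at $d\theta^4=1$, well above the Kesten–Stigum threshold $d\theta^2=1$. The same holds for undirected networks. As a consequence, a $0.89$-approximation of Max-Cut requires passes times memory $n^{1-o(1)}$, where the previous bound for logarithmically many passes was of order $\sqrt n$.

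## 1 Introduction

Many networks of interest are directed, sparse and too large to hold in memory. Co-clustering summarizes such a network by two partitions of its nodes, one describing how they send edges and one describing how they receive them. Spectral co-clustering obtains these partitions from the leading singular vectors of the adjacency matrix (Rohe et al., 2016).

Guo et al. (2020) accelerate this method with two sketches. One multiplies the adjacency matrix by a few random vectors over several passes. The other keeps a random fraction of the edges. They bound the statistical price of each under the stochastic co-block model (ScBM). Behind their analysis is a broader question: how far can a network be compressed, by any method, before its clusters are lost?

Writing down all the labels takes $n$ bits, so we study two tasks with one-bit answers. *Detection* asks whether clusters are present. *Comparison* asks whether two given nodes share a sending cluster. We allow any algorithm that makes $q$ passes over the edges with $s$ bits of memory. The contributions are as follows.

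- We find the exact exponent $\gamma$ of the smallest feasible product $qs$ (Theorems 1 and 2). The lower bound places no restriction on the form of the sketch, the number of passes or the computation.
- We show that when $d\theta^4\le1<d\theta^2$, clusters that can be recovered from the whole network are invisible to every algorithm with $qs\le n^{1-\epsilon}$.
- We deduce a near-linear lower bound for approximating Max-Cut with $n^{o(1)}$ passes, even on random-order streams (Corollary 3).

### 1.1 Related works

With the whole undirected network available, recovery is possible exactly when $d\theta^2>1$ (Massoulié, 2014; Mossel et al., 2015, 2018). Florescu and Perkins (2016) study the bipartite version.

The closest streaming lower bounds concern planted cuts. Linear memory is needed in one pass (Kapralov and Krachun, 2019). Strong bounds are also known for few passes (Assadi et al., 2020; Chen et al., 2023), and they are near-linear for $o(\log n)$ passes (Fei et al., 2026). For arbitrarily many passes, Fei et al. (2025, 2026) reach $qs=\Omega(\sqrt n)$. That is the scale at which an algorithm begins to find cycles. Above it, one must show that the many cycles found are collectively uninformative. Garg et al. (2026) give multi-pass bounds for other planted structures.

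More is known when the algorithm may only query adjacency lists. For a model with noisy edge signs, Chiplunkar et al. (2018) prove a bound $n^{1/2+\Omega(\epsilon)}$ at noise level $\epsilon$. In a similar model, Wan and Xu (2026) give a sublinear-query test under the analogue of $d\theta^4>1$. They suggest the exponent $\gamma$ heuristically and leave the matching query lower bound open. Our upper bound is the sphere comparison of Abbe and Sandon (2015), run at the smallest useful radius. The main contribution of this paper is the lower bound.

**Table 1.** Lower bounds for sparse networks.

| Work | Access | Problem | Bound |
|---|---|---|---|
| Kapralov and Krachun (2019) | one pass | Max-Cut, ratio above $1/2$ | $s=\Omega(n)$ |
| Fei et al. (2026) | $q$ passes | Max-Cut, ratio above $1/2$ | $qs=\Omega(\sqrt n)$ |
| Chiplunkar et al. (2018) | queries | noisy signs | $n^{1/2+\Omega(\epsilon)}$ |
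| Theorem 1 | $q$ passes | block models | $qs\ge n^{\gamma-o(1)}$, tight |
| Corollary 3 | $q$ passes | Max-Cut, ratio $0.89$ | $qs\ge n^{1-o(1)}$ |

Several tools are borrowed. The partition in Lemma 14 is that of Göös et al. (2017), and Fei et al. use a version of it for streams. Bounding Fourier levels of short messages follows Gavinsky et al. (2007). Lemma 9 is in the spirit of Meir and Wigderson (2019). The closure operation follows Shelah and Spencer (1988), and the operator bound on trees follows Haagerup (1979).

Section 2 describes the algorithms, and Section 3 states the results and outlines the argument. Sections 4 and 5 discuss them. All proofs are in the appendix.

## 2 Sketching algorithms for co-clustering

### 2.1 A brief review of prior art

A *$q$-pass, $s$-bit algorithm* reads the edges $q$ times and keeps at most $s$ bits between consecutive edges. Computation and random bits are free. The edges arrive in a uniformly random order, which is the same in every pass. Lower bounds in this setting also hold for worst-case orders.

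The random projection scheme of Guo et al. (2020), built on Halko et al. (2011), uses one pass per matrix product and stores order $n$ numbers. Their sampling scheme uses one pass and stores a constant fraction of the edges. Adaptive linear sketches and sparsifiers also fit the definition.

We also consider distributed algorithms. In a *$K$-machine protocol*, each potential edge is publicly assigned to an independent, uniformly random *owner* among $K$ machines. Only the owner sees whether the edge is present. The machines broadcast bits one at a time, and the earlier bits determine who speaks next. The broadcast string is the *transcript*.

### 2.2 Sphere comparison

The following procedure compares two senders $u,v$. It follows out-edges and in-edges alternately, treating the sending and receiving copies of a node as different vertices.

**Algorithm 1.** Input: $u,v,d,\theta$, a radius $t$ and a threshold $x_0>0$.

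- *Step 1:* Put $S^u_0=\{u\}$ and $S^v_0=\{v\}$. Alternating between $u$ and $v$, let the next sphere consist of the unvisited neighbors of the current one. Continue up to $S^u_t$ and $S^v_{t+1}$. Reject if a sphere of radius $r$ has more than $d^r\log^2n$ vertices.
- *Step 2:* Count the number $m$ of edges between $S^u_t$ and $S^v_{t+1}$.
- *Step 3:* Accept if $\Theta:=\big(nm-d|S^u_t||S^v_{t+1}|\big)/(d\theta)^{2t+2}$ exceeds $x_0$.

The algorithm uses $2t+2$ passes and $O(d^t\log^3n)$ bits.

## 3 Theoretical analysis

### 3.1 Preliminaries

Fix $d>1$ and $0<|\theta|<1$.

**Definition (ScBM; Rohe et al., 2016).** Each of $n$ nodes has a sending label $y_i$ and a receiving label $z_i$, all independent and uniform on $\{\pm1\}$. Given the labels, the edges $i\to j$ with $i\ne j$ appear independently with probability $\frac dn(1+\theta y_iz_j)$.

In the undirected stochastic block model (SBM), each node has one label and edges are unordered pairs. We treat both models together. The vertex set $V$ consists of the $2n$ sending and receiving copies in the ScBM, and of the $n$ nodes in the SBM. Each vertex $x$ has a label $\sigma_x$ and belongs to at most $n$ potential edges, which we call *pairs*. A pair $e=xy$ is present with probability $\frac dn(1+\theta\sigma_e)$, where $\sigma_e=\sigma_x\sigma_y$. Write $\mathbb P$ for this law and $\mathbb Q$ for the law with $\theta=0$.

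The *detection advantage* of an algorithm is $|\mathbb P(\text{accept})-\mathbb Q(\text{accept})|$. For comparison, the algorithm first receives two uniformly random distinct senders $u,v$. Its *comparison advantage* is
$$\big|\mathbb P(\text{accept}\mid\sigma_u=\sigma_v)-\mathbb P(\text{accept}\mid\sigma_u\ne\sigma_v)\big|.$$
Define
$$\gamma=\begin{cases}1,&d\theta^4\le1,\\[2pt] \dfrac{\log d}{2\log(d\theta^2)},&d\theta^4>1.\end{cases}\tag{3.1}$$

### 3.2 Performance limits of streaming algorithms

**Theorem 1.** *In the ScBM or the SBM, fix $\gamma'<\gamma$. Every $q$-pass, $s$-bit algorithm with $qs\le n^{\gamma'}$ has advantage $o(1)$ in both detection and comparison.*

The next theorem shows that the exponent cannot be raised.

**Theorem 2.** *Suppose $d\theta^4>1$ and fix $\gamma'>\gamma$. For suitable $t$ and $x_0$, Algorithm 1 uses $O(\log n)$ passes and $O(n^{\gamma'})$ bits. Its advantage in both tasks is bounded away from zero.*

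When $\gamma=1$, the exponent is attained by storing the network. Theorem 1 also has a consequence that does not refer to block models.

**Corollary 3.** *Suppose a $q$-pass, $s$-bit algorithm outputs, for every $n$-vertex graph and with probability at least $2/3$, a number between $0.89$ and $1$ times its maximum cut. Then $qs\ge n^{1-o(1)}$, even if the edges arrive in random order.*

### 3.3 Performance limits of distributed algorithms

Theorem 1 is deduced from the following statement.

**Theorem 4.** *Fix $0<\gamma'<\gamma$. There are $C,K_0$ such that the following holds for each fixed $K\ge K_0$. For every $K$-machine protocol with $S\le n^{\gamma'}$ bits, the laws of the owners and transcript under $\mathbb P$ and $\mathbb Q$ have total variation distance at most $CK^{-2}+o(1)$.*

The proof uses a particular way of generating the network. By (3.1), there is $b>2$ with $d|\theta|^{2b}<1$ and $\gamma'(2-2/b)<1$. Fix $\epsilon>0$ such that
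$$N:=n^{\gamma'+3\epsilon}\quad\text{satisfies}\quad N\le N^{2-2/b}\le n^{1-4\epsilon}.\tag{3.2}$$

Let $\kappa>0$ be small and $D\ge2d$ large. Put $p=D/n$ and $\theta_1=\theta/(1-\kappa)$. Each pair is independently a *slot* with probability $p$, and each slot is independently *active* with probability $1-\kappa$. Let $G$ be the graph of active slots. The owners, the slots and $G$ form the *skeleton* $\mathcal S$.

Under $\mathbb Q$, the slots receive independent mean-zero *values*
$$\xi_e=\begin{cases}\theta_1&\text{with probability }d/D,\\ -\theta_1d/(D-d)&\text{otherwise.}\end{cases}$$
Under $\mathbb P$, the law of the value of each active slot is multiplied by $1+\xi_e\sigma_e$. In both cases, the slots with value $\theta_1$ form a network with the required law. The likelihood ratio is $Z(G)$, where
$$Z(B)=\mathbb E_\sigma\prod_{e\in B}(1+\xi_e\sigma_e).$$

Put $w_e=(1+\kappa)\xi_e^2$ and $v_e=(1+\kappa)w_e$. For a set $I$, write $\xi(I)$, $w(I)$ and $v(I)$ for the products over $I$. As $\kappa\to0$ and $D\to\infty$, we have $D\,\mathbb E_{\mathbb Q}v_e^b\to d|\theta|^{2b}$. We fix $\kappa$ and $D$ so that
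$$D\,\mathbb E_{\mathbb Q}v_e^b<1.\tag{3.3}$$
Since $d>1$, this forces $|\xi_e|,w_e,v_e<1$.

From the transcript $\Pi$ and the skeleton we will construct a small subgraph $B\subseteq G$. A statement holds *typically* if the $\mathbb Q$-probability that it fails on the event $\mathcal G$ of Lemma 8 is $o(1)$. That event has probability $1-O(K^{-2})-o(1)$.

**Proposition 5.** *Typically, the cycles $\Gamma\subseteq B$ satisfy $\sum_\Gamma w(\Gamma)\le n^{-\epsilon}$.*

**Proposition 6.** *Typically, $Z(B)=1+o(1)$.*

**Proposition 7.** *Typically, $\mathbb E_{\mathbb Q}\big[Z(G)\mid\Pi,\mathcal S,(\xi_e)_{e\in B}\big]=(1+o(1))Z(B)+o(1)$.*

Proposition 7 says that all the evidence in the transcript lies in $B$. Proposition 5 would bound the variance of that evidence if $B$ were chosen independently of the values. It is not, because a machine can select favorable edges. Proposition 6 removes this selection bias. We arrange that every new cycle of $B$ is closed by a path with many owners, each of whom has revealed almost nothing about an edge on it. Their small biases multiply and become negligible.

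## 4 Discussions

**On the three regimes.** For $d\theta^2\le1$, comparison in the SBM is impossible with any resources. For $d\theta^4\le1<d\theta^2$, it is possible but needs $qs\ge n^{1-o(1)}$. For $d\theta^4>1$, the exponent falls continuously toward $1/2$ as $|\theta|\to1$. For example, take $d=16$. Then $\theta=0.4$ gives $d\theta^2=2.56$ and $\gamma=1$, whereas $\theta=0.8$ gives $\gamma\approx0.60$. In the middle regime, no cleverer sketch reduces the linear memory of random projection and random sampling by a polynomial factor, unless it uses polynomially many passes.

**On sketching and crawling.** A protocol can answer an adjacency-list query with polylogarithmically many bits, so Theorem 4 also covers adaptive crawlers. Algorithm 1 is itself a crawler. Global access to all the edges therefore gives no gain in the exponent.

**On the scope of the results.** We assume two balanced clusters on each side, constant degree and no degree correction. The bounds are sharp only up to factors $n^{o(1)}$. They do not cover streams that are promised to be sorted by sender.

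## 5 Conclusion

We determined the exponent of passes times memory for detection and comparison in the sparse two-cluster ScBM and SBM. Extending the result to unequal numbers of sending and receiving clusters, and to degree-corrected models, remains open. So does replacing $n^{1-o(1)}$ by $\Omega(n)$ when $d\theta^4<1$.

## Appendix A. Proofs for the lower bounds

Until Section A.6, all probabilities refer to $\mathbb Q$, and "edge" means an element of $G$. Subgraphs are identified with their edge sets. We write $V(U)$ for the vertices of $U$, and $\partial U$ for its vertices of odd degree. Paths are simple. The edges owned by machine $i$ form $G_i$, and a subgraph with one owner is *monochromatic*. The notation $\tilde O$ hides powers of $\log n$. We may assume $S=\lfloor n^{\gamma'}\rfloor$.

### A.1 Properties of the skeleton

Put
$$R=\lceil6/\epsilon\rceil,\quad k_0=\lceil3/\epsilon\rceil,\quad k_1=(k_0+1)^{k_0},\quad L=\lfloor c\log n\rfloor,\quad \ell=\lfloor L/4\rfloor,\quad L'=2k_1L.$$
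Choose $c>0$ so small that, for large $n$,
$$(100D)^{L'}\le n^{\epsilon/2},\qquad w_{\min}^L>n^{-\epsilon},\tag{A.1}$$
where $w_{\min}$ is the smaller possible value of $w_e$. Then take any constant $K\ge8D$ large enough that $(DR/K)^\ell\le n^{-2}$.

**Lemma 8.** *The following event $\mathcal G$ has probability $1-O(K^{-2})-o(1)$.*

- *(G1) Every $U\subseteq G$ with $|U|\le n^{1-2\epsilon}$ has $|U|-|V(U)|\le|U|/(2L)$.*
- *(G2) Every path with $\ell$ edges has more than $R$ owners.*
- *(G3) Each $G_i$ is a forest whose components have at most $\log^2n$ vertices. Each vertex belongs to at most $2n/K$ pairs of each owner.*
- *(G4) Every rooted subtree of $G$ satisfies $\sum_xv(z,x)^b\le C\log n$, where $z$ is the root and $v(z,x)$ is the product along the tree path to $x$. Degrees are $O(\log n)$, and balls of radius $L'$ have at most $n^\epsilon$ vertices.*

*Proof.* The expected number of subgraphs with $m\le n^{1-2\epsilon}$ edges and $k=m-j$ vertices, where $j\ge1$, is at most
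$$(2en/k)^k(ek/2)^mp^m\le(e^2D)^mn^{-2\epsilon j}.$$
Summing over $m<2Lj$ and $j\ge1$ proves (G1).

The expected number of paths violating (G2) is at most $2nK^R(DR/K)^\ell=o(1)$. The expected number of monochromatic cycles is at most $K\sum_{j\ge3}(D/K)^j=O(K^{-2})$. The rest of (G3) follows from the standard bound on subcritical components and from Chernoff's inequality.

For (G4), let $y_e$ be either $v_e^b$ or $1/(2D)$. Then $y_{\max}<1$ and $D\,\mathbb Ey_e<1$. For any subtree rooted at $z$, the power $(\sum_xy(z,x))^r$ is at most the total weight of the $r$-tuples of paths from $z$ in $G$ whose union is a tree. In such a tuple, each path follows the earlier ones to some vertex and then uses only new edges. The shared part contributes at most $r/(1-y_{\max})$. The new part contributes at most $\sum_j(D\,\mathbb Ey_e)^j$ in expectation. So the total weight has mean at most $(Cr)^r$.

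Markov's inequality with $r=\lceil3\log n\rceil$ and a union bound over $z$ give $\sum_xy(z,x)\le C\log n$ for all subtrees. The choice $y_e=1/(2D)$, applied to breadth-first trees, bounds degrees and balls. ∎

From now on we condition on an assignment of owners satisfying the last part of (G3). The inputs of the machines, including their private random bits, are independent. They remain independent given any prefix of the transcript, since fixing a prefix imposes a separate condition on each input.

### A.2 Influential edges and the subgraph $B$

Let $\Pi_t$ be the first $t$ bits of the transcript. For $I\subseteq G$, define the *influence*
$$\iota_t(I)=\Big|\mathbb E\big[\xi(I)\mid\Pi_t,\mathcal S,(\xi_e)_{e\in G\setminus I}\big]\Big|,\qquad\iota=\iota_S.$$
By conditional independence, $\iota_t(I)=\prod_i\iota_t(I\cap G_i)$. The $i$th factor depends only on $\Pi_t$ and the input of machine $i$. We do not condition on the values of inactive slots, and this is what makes the next bound possible.

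**Lemma 9.** *For every $k\ge1$, $\ \mathbb E\sum_{I\subseteq G,|I|=k}\iota(I)^2\le\big(C(1+S/k)\big)^k$.*

*Proof.* Condition on the set of slots. Then $G$ is independent of the values and of $\Pi$. For disjoint sets of slots $I,J$, put $\beta(I,J)=\mathbb E[\xi(I)\mid\Pi,(\xi_e)_{e\in J}]$. Since
$$\mathbb Q(G=J\cup I)=\Big(\frac{1-\kappa}\kappa\Big)^{|I|}\mathbb Q(G=J),$$
it suffices to bound $\mathbb E\sum_{|I|=k,\,I\cap J=\emptyset}\beta(I,J)^2$ for each fixed $J$.

Condition also on the values in $J$. Given a transcript of probability $\alpha$, the other values have a density $\varphi\le1/\alpha$ with respect to their product law. Let $\varphi_k$ be its homogeneous part of degree $k$. By Hölder's inequality and Lemma 13(1), for $r\ge2$,
$$\|\varphi_k\|_2^2=\langle\varphi,\varphi_k\rangle\le\alpha^{-1/r}(Cr)^{k/2}\|\varphi_k\|_2.$$
Hence $\sum_I\beta(I,J)^2\le\|\varphi_k\|_2^2\le(Cr)^k\alpha^{-2/r}$. Averaging over at most $2^S$ transcripts gives $(Cr)^k2^{2S/r}$, by concavity. Take $r=2+S/k$. ∎

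For each edge $e$, the process $m_t(e)=\mathbb E[\iota_t(e)^2\mid\Pi_t,\mathcal S]$ is a nonnegative submartingale. It changes only when the owner of $e$ speaks, and the owner can compute it. Define the *influential edges*
$$A_t=\Big\{e\in G:\max_{t'\le t}m_{t'}(e)\ge n^{-\epsilon}\Big\}.$$
Doob's inequality and Lemma 9 give $\mathbb E|A_S|\le CSn^\epsilon$.

Next apply Lemma 14 to each machine. The event is its part of the final transcript, and the coordinates are the indicators of $e\in G_i$. Let $\Pi^*$ consist of $\Pi$ and the indices of the resulting parts, and let $H^0$ be the set of edges fixed by these parts. Both are functions of $(\Pi,\mathcal S)$. The expected total deficiency before partitioning is the entropy of $\Pi$, so $\mathbb E|H^0|\le S+2K$. Given $\Pi^*$, the inputs are independent and
$$\mathbb Q(I\subseteq G\mid\Pi^*)\le(2p)^{|I|}\quad\text{for every set of pairs }I\text{ disjoint from }H^0.\tag{A.2}$$
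Typically $|A_S\cup H^0|\le Sn^{2\epsilon}\le N$.

Now put $\delta(U)=|V(U)|-(1-1/L)|U|$. Assume (G1), which says that $\delta(U)\ge|U|/(2L)$ whenever $|U|\le n^{1-2\epsilon}$. For $|A|\le N$, let $\mathrm{cl}(A)$ be an inclusion-minimal minimizer of $\delta$ among the sets $A\subseteq U\subseteq G$ with $|U|\le n^{1-2\epsilon}$. Since $\delta(A)\le2N$,
$$|\mathrm{cl}(A)|\le4LN.\tag{A.3}$$

The closure is monotone. Indeed, let $A\subseteq A'$ have closures $U,U'$. Then $\delta(U\cup U')\ge\delta(U')$, so submodularity of $\delta$ gives $\delta(U\cap U')\le\delta(U)$. Minimality forces $U\subseteq U'$.

Define
$$B_t=\mathrm{cl}(A_t)\quad(0\le t\le S),\qquad B=B_{S+1}=\mathrm{cl}(A_S\cup H^0).$$
If (G1) or the size bound fails, put $B=\emptyset$. Otherwise $\emptyset=B_0\subseteq\dots\subseteq B_{S+1}$.

**Lemma 10.** *Suppose $B_t$ has no cycle of length at most $L$. Then it can be built from $B_{t-1}$ by successive additions of two kinds: an edge with a new endpoint, or a* thread*. A thread is a path of exactly $\ell$ edges whose ends are already present and whose interior vertices are new.*

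*Proof.* We delete edges in reverse. Let $U\neq\emptyset$ be what remains of $B_t\setminus B_{t-1}$, and call its vertices outside $V(B_{t-1})$ new. If a new vertex has degree one, delete its edge. If a component is a cycle of new vertices, delete $\ell$ consecutive edges of it.

Otherwise, $U$ splits into $h$ maximal chains whose interior vertices are new and have degree two. The number $y$ of new vertices of degree at least three satisfies $3y\le2h$. There are $|U|-h+y$ new vertices in all. So the inequality $\delta(B_{t-1}\cup U)\ge\delta(B_{t-1})$ gives $|U|\ge L(h-y)\ge Lh/3$. Some chain has at least $L/3>\ell$ edges, and we delete $\ell$ consecutive edges of it. ∎

### A.3 Proof of Proposition 5

Extend the protocol so that each machine announces its edges in $A_S\cup H^0$, up to $Sn^{2\epsilon}$ of them. The extended protocol has $\tilde O(Sn^{2\epsilon})$ bits.

After every bit, apply Lemma 14 to the speaker. The coordinates are now $\xi_e\mathbf 1\{e\in G\}$. This produces a filtration $(\mathcal H_t)$ and increasing sets $H_t\subseteq G$ of fixed edges, whose values are known at time $t$. Each increment $H_t\setminus H_{t-1}$ is monochromatic, and
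$$\mathbb Q(I\subseteq G\mid\mathcal H_t)\le(2p)^{|I|}\quad\text{whenever }I\cap H_t=\emptyset.\tag{A.4}$$

Let $H$ be the final set. By (A.4), it contains every announced edge. A bit raises the expected deficiency by at most one, so Lemma 14 bounds $\mathbb E|H|$ by three times the number of bits. Typically, therefore, $|H|\le N$ and $B\subseteq\mathrm{cl}(H)$.

Put $\mu=4Kp$. We have $K\sum_{j\ge1}(2p)^j(2n/K)^{j-1}\le\mu$, so (A.4) has the following consequence.

> (★) Given $\mathcal H_t$ and $r$ pairs of endpoints, the expected number of $r$-tuples of edge-disjoint monochromatic paths in $G\setminus H_t$ joining them is at most $\mu^r$.

All adapted families below are frozen as soon as $|H_t|>N$ or $H_t$ violates (G2)–(G4). Typically this never happens.

**Lemma 11.** *Let $(\mathcal P_t)$ be an adapted increasing family of two-element vertex sets, with final value $\mathcal P$. Let $\mathcal N$ count, over all $t$, the components of $H_t\setminus H_{t-1}$ that contain a member of $\mathcal P_{t-1}$. Then $\mathbb E\mathcal N\le\mu\,\mathbb E|\mathcal P|$. If always $|\mathcal P|\le a$, then $\mathcal N\le(1+pa)\log^2n$ with probability at least $1-n^{-10}$.*

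*Proof.* In each counted component, choose a path joining such a vertex pair. These paths are edge-disjoint and monochromatic, and each enters $H$ in a single step.

Given $k$ of the paths, let $t$ be the last time at which one of their endpoint pairs entered the family. At that time some $r\ge1$ of the paths lie wholly outside $H_t$, including one whose endpoints have just entered. The other $k-r$ have already been counted. By (★),
$$\mathbb E\binom{\mathcal N}k\le\sum_{r=1}^k\frac{\mu^r}{r!}\,\mathbb E\sum_t\binom{\mathcal N_t}{k-r}\big(|\mathcal P_t|^r-|\mathcal P_{t-1}|^r\big),$$
where $\mathcal N_t\le\mathcal N$ is the count at time $t$.

The case $k=1$ is the first claim. If $|\mathcal P|\le a$, telescoping and induction give $\mathbb E\binom{\mathcal N}k\le(2\mu a)^k$, since $e^{1/2}-1<1$. Markov's inequality with $k=\lceil\log n\rceil$ finishes the proof. ∎

Let $\Lambda(H)$ be the sum of $w(P)$ over the oriented paths $P\subseteq H$ with at least one edge.

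**Lemma 12.** *Typically $\Lambda(H)=\tilde O(N^{2-2/b})\le n^{1-3\epsilon}$.*

*Proof.* At step $t$, call the vertices of $H_{t-1}$ old. A component of $H_t\setminus H_{t-1}$ is a *link* if it has at least two old vertices. Root every other component at its old vertex, or arbitrarily if it has none. These other components form a rooted forest $F$, in which a vertex never acquires new ancestors. New vertices of links are roots of $F$.

A *run* of a path is a maximal subpath with at least one edge inside a single link. Every path alternates between runs and possibly trivial paths of $F$.

*Step 1: short paths have few runs.* The *rank* of a link created at step $t$ is one plus the largest rank of an earlier link within $H_{t-1}$-distance $L'$ of its old vertices. It is one if there is no such link.

Let $\mathcal N_j$ count the links of rank $j$. Apply Lemma 11 to the vertex pairs in $V(H_t)$ with one member within distance $L'$ of a link of rank $j$. This gives
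$$\mathbb E\mathcal N_{j+1}\le2N\mu n^\epsilon\log^2n\cdot\mathbb E\mathcal N_j\le n^{-2\epsilon}\,\mathbb E\mathcal N_j.$$
Since $\mathcal N_1\le N$, typically all ranks are at most $k_0$.

Next consider $k_0$ ordered vertex pairs $(x_i,y_i)$, each at $H_t$-distance at most $L'$. Suppose $y_i$ is joined to $x_{i+1}$, for each $i<k_0$, by edge-disjoint monochromatic paths outside $H_t$. Apply (★) at the first time when all $k_0$ distance conditions hold. The expected number of such configurations, over all times, is at most $(2Nn^\epsilon)^{k_0}\mu^{k_0-1}=o(1)$. So typically there are none.

Now take a path of length at most $L'$, trimmed so that it begins and ends with a run. Let $t$ be the last step that adds an edge to it. Every edge it gains at step $t$ belongs to a run. Otherwise an interior piece added at step $t$ would have two old ends, and its component would be a link.

By the previous paragraph, at most $k_0$ runs are added at step $t$. Removing them leaves at most $k_0+1$ subpaths of $H_{t-1}$. Each run in these subpaths has smaller rank than an adjacent removed run. By induction on the largest rank, the path has at most $(k_0+1)^{k_0}-1<k_1$ runs.

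Runs are shorter than $L$, by (G2). Hence, in any path,
$$\text{among the }F\text{-paths separating }k_1\text{ consecutive runs, one has length at least }L.\tag{A.5}$$

*Step 2: links are sparse below every vertex.* Let $\mathcal L$ be the set of vertices of links. Fix $z\in V$ and a dyadic $\tau\in[1/n,1]$. By (G4), at most $\min(2N,C\tau^{-b}\log n)$ descendants $x$ of $z$ have $v(z,x)\ge\tau$.

A proper descendant of $z$ is old in every link that contains it. Apply Lemma 11 to the vertex pairs in $V(H_t)$ that include one of these descendants. The number of them in $\mathcal L$ is then $\tilde O\big(1+pN\min(N,\tau^{-b})\big)$, typically for all $z$ and $\tau$ at once. Since $\tau^2\min(N,\tau^{-b})\le N^{1-2/b}$, summing over $\tau$ and using (3.2) gives
$$\sum_{x\in\mathcal L\text{ below }z}v(z,x)^2=\tilde O(1).\tag{A.6}$$

*Step 3: summing over paths.* Define matrices indexed by $V(H)$. Let $X_i(z,x)=w(z,x)=(1+\kappa)^{-i}v(z,x)$ if $x$ lies $i$ levels below $z$ in $F$, and let it be zero otherwise. Let $\bar X_i$ keep only the columns in $\mathcal L$. Distinct rows have disjoint supports, so (A.6) gives
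$$\|\bar X_i\|\le(1+\kappa)^{-i}\,\tilde O(1).$$

Let $n_i(z)$ count the vertices $i$ levels below $z$, so that $\sum_zn_i(z)\le2N$. Hölder's inequality and (G4) give $(X_i\mathbf 1)(z)\le(1+\kappa)^{-i}\tilde O\big(n_i(z)^{1-1/b}\big)$. As $2-2/b\ge1$,
$$\Big\|\sum_iX_i\mathbf 1\Big\|_2^2=\tilde O(N^{2-2/b}).\tag{A.7}$$
An $F$-path goes up to a vertex and then down. So (A.7) bounds the weight of the paths without runs.

For the same reason, $F$-paths of length $j$ between vertices of $\mathcal L$ are dominated entrywise by $\Phi_j=\sum_{i\le j}\bar X_i^{\mathsf T}\bar X_{j-i}$. We have $\sum_j\|\Phi_j\|=\tilde O(1)$ and $\sum_{j\ge L}\|\Phi_j\|\le n^{-c'}$ for some $c'>0$. Runs are dominated by the matrix that counts the links containing both $x$ and $y$. Its norm is $\tilde O(1)$, by (G3) and (G4).

Multiply these bounds along a path and use (A.5). The paths with $k\ge1$ runs have total weight at most
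$$N^{2-2/b}(\log n)^{C(k+1)}\,n^{-c'\lfloor(k-1)/k_1\rfloor}.$$
Summing over $k$ proves the lemma. ∎

We now bound the cycles, first in $H$ and then in its closure.

*Cycles in $H$.* By (G3), a cycle is not monochromatic, so it gains edges in at least two steps. Let $t$ be the second last of these steps. The cycle consists of $r\ge1$ paths of $H_t$, not all contained in $H_{t-1}$, joined by $r$ monochromatic paths outside $H_t$. Restrict to times with $\Lambda(H_t)\le n^{1-3\epsilon}$. By (★), the expected total weight is at most
$$\mathbb E\sum_{r\ge1}\mu^r\sum_t\big(\Lambda(H_t)^r-\Lambda(H_{t-1})^r\big)\le\sum_{r\ge1}(\mu n^{1-3\epsilon})^r=O(n^{-3\epsilon}).$$

*Other cycles in $\mathrm{cl}(H)$.* Split $\mathrm{cl}(H)\setminus H$ into *pieces*, the classes of edges connected through vertices outside $V(H)$. The increments of $\delta$ add over pieces, and each is negative by minimality. So a piece with $m$ edges and $k$ outside vertices has $j:=m-k>m/L$. By (G1), it meets $V(H)$.

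A piece with $k=0$ is a single edge. A piece with $k\ge1$ is specified by a tree on its outside vertices and by $j+1$ further edges. There are at most $2n(4n)^{k-1}$ choices for the tree. By (A.3), there are at most $2^mn^{(1-2\epsilon)(j+1)}$ choices for the further edges. By (A.4) and (A.1), the expected number of possible pieces with given $m<Lj$ is at most
$$2n(16D)^mn^{-2\epsilon j}\le2n^{1-\epsilon j}.$$
Summing over $j\ge k_0$ shows that typically every piece has fewer than $k_0L$ edges.

A cycle disjoint from $V(H)$ would then give a path from $V(H)$ that closes on itself within $k_0L$ edges. The expected number of these is $O(Nn^{\epsilon-1})=o(1)$.

Every remaining cycle alternates between possibly trivial paths of $H$ and connections outside $H$ with fewer than $k_0L$ edges. Since $\sum_{j<k_0L}(2p)^jn^{j-1}\le n^{\epsilon-1}$, the conditional expectation of their total weight is at most
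$$\sum_{r\ge1}\big((\Lambda(H)+2N)\,n^{\epsilon-1}\big)^r=O(n^{-2\epsilon}).$$
Markov's inequality completes the proof. ∎

### A.4 Proof of Proposition 6

Reveal the skeleton first. Then, for $t=1,\dots,S+1$, reveal $\Pi_t$, where $\Pi_{S+1}=\Pi$. Build $B_t$ from $B_{t-1}$ as in Lemma 10, and reveal the values of the edges as they are added. The order of the additions is a function of $(\Pi_t,\mathcal S)$.

Stop if (G1), (G2) or the size bound fails, or if $B_t$ has a cycle of length at most $L$. By Proposition 5 and (A.1), typically we do not stop. There are at most $n$ additions in all.

*Step 1: threads are almost unbiased.* On a thread added at stage $t$, use (G2) to choose a set $I$ of $R$ edges with distinct owners, none of whom sent bit $t$. Reveal the values on $I$ last.

These edges are not in $A_{t-1}$, and their owners have not spoken since stage $t-1$. Conditional independence therefore gives
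$$\mathbb E[\iota_t(I)^2\mid\Pi_t,\mathcal S]=\prod_{e\in I}m_{t-1}(e)\le n^{-\epsilon R}\le n^{-6}.$$
Let $\beta$ be the conditional mean of $\xi(I)$ just before it is revealed. By Jensen's inequality, $\mathbb E[\,|\beta|\mid\Pi_t,\mathcal S]\le n^{-3}$.

Mix the conditional law of the values on $I$ with a point mass at which $\xi(I)$ has the sign opposite to $\beta$. A mixing weight of at most $C|\beta|$ makes the mean zero. Do this at every thread, and stop if the history leaves the support of $\mathbb Q$. The law of the process changes by $O(n^{-2})$ in total variation, so we may work under the modified law.

Consider a thread $P$ just before $I$ is revealed, and let $a$ be the largest possible value of $|\xi(P)|$. We now have
$$\mathbb E\,\xi(P)=0,\qquad|\xi(P)|\le a,\qquad w(P)=(1+\kappa)^\ell\xi(P)^2\ge\lambda a^2,\tag{A.8}$$
where $\lambda=n^{c''}$ for some $c''>0$. The last bound holds because $|I|=R$ is constant.

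*Step 2: an adaptive Parseval inequality.* For the current subgraph $B'$ and $T\subseteq V$, put
$$f(T)=\sum_{U\subseteq B',\,\partial U=T}\xi(U),\qquad W(T)=\sum_{U\subseteq B',\,\partial U=T}w(U),\qquad\rho(T)=\frac{f(T)^2}{W(T)},$$
with $0/0=0$. Note that $f(\emptyset)=Z(B')$. Choose an integer $\nu$ of order $\log n$ with $(1+\kappa)^{-\nu/2}\le n^{-12}$, and define
$$\Psi=\sum_Tn^{-4|T|}\rho(T)^\nu.$$
Initially $\Psi=1$. We claim that each addition multiplies $\Psi$ by at most $1+O(n^{-4})$ in conditional expectation. Primes denote values after the addition.

Suppose we add an edge $e$ with a new endpoint $x$. Sets $T\not\ni x$ are unaffected. For $T\ni x$, we have $\rho'(T)=\rho(T\triangle e)/(1+\kappa)$ and $|T\triangle e|\le|T|$. So $\Psi$ grows by at most $n^{-12}\Psi$.

Suppose we add a thread $P$ with ends $x,y$, and first let $T$ meet its interior. Exactly two subsets of $P$ have the parities that $T$ prescribes at the interior vertices. They are complementary and nonempty; call them $P_1$ and $P_2$. With $T_i=T\triangle\partial P_i$, the Cauchy–Schwarz inequality gives
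$$\rho'(T)\le\sum_{i=1}^2(1+\kappa)^{-|P_i|}\rho(T_i)\le(1+\kappa)^{-1/2}\max_i\rho(T_i),$$
because one $P_i$ has at least $\ell/2$ edges. The sets $T$ and $T_i$ differ only at $x$, $y$ and interior vertices, and $T_i$ contains no interior vertex. So these sets $T$ contribute at most $O(n^8\cdot n^{-12})\Psi$.

Now let $T$ avoid the interior of $P$, and put $T^*=T\triangle\{x,y\}$. Then
$$f'(T)=f(T)+\xi(P)f(T^*),\qquad W'(T)=W(T)+w(P)W(T^*).$$
By (A.8) and Lemma 13(1),
$$\mathbb E\rho'(T)^\nu\le\left(\frac{f(T)^2+2\nu a^2f(T^*)^2}{W(T)+\lambda a^2W(T^*)}\right)^{\nu}\le\rho(T)^\nu+\Big(\frac{2\nu}\lambda\Big)^\nu\rho(T^*)^\nu.$$
The last terms sum to at most $n^8(2\nu/\lambda)^\nu\Psi\le n^{-4}\Psi$. This proves the claim.

By the maximal inequality for supermartingales, $\Psi\le n$ at all times with probability $1-O(1/n)$. On that event, $\rho(\{x,y\})\le n^{9/\nu}\le C$ for all $x,y$ and at all times.

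*Step 3: conclusion.* The process $f(\emptyset)$ is a martingale that starts at $1$ and changes only at threads. On the event above, the conditional variance of an increment is at most
$$a^2f(\{x,y\})^2\le Ca^2W(\{x,y\})\le\frac C\lambda\big(W'(\emptyset)-W(\emptyset)\big).$$
A subgraph with all degrees even is an edge-disjoint union of cycles. So the final value of $W(\emptyset)$ is at most $\exp\big(\sum_\Gamma w(\Gamma)\big)$, which is typically at most $2$ by Proposition 5. The predictable variation is then at most $C/\lambda=o(1)$. Stopping before it exceeds this level and applying Chebyshev's inequality gives $Z(B)=1+o(1)$ typically. ∎

### A.5 Proof of Proposition 7

Let $\mathcal O=(\Pi,\mathcal S,(\xi_e)_{e\in B})$. For $U\subseteq G\setminus B$, put $c(U)=\mathbb E[\xi(U)\mid\mathcal O]$. The machines are independent given $\mathcal O$, so
$$\mathbb E[Z(G)\mid\mathcal O]=\mathbb E_\sigma\Big[\prod_{e\in B}(1+\xi_e\sigma_e)\prod_{i=1}^Kg_i(\sigma)\Big],\qquad g_i(\sigma)=\sum_{I\subseteq G_i\setminus B}c(I)\prod_{e\in I}\sigma_e.\tag{A.9}$$

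*Step 1: high degrees.* Given $\mathcal S$, the observation $\mathcal O$ takes at most $2^{S+4LN}$ values. Typically its conditional probability is at least $e^{-N'}$, where $N'=N\log^2n$. The conditional law of the values then has density at most $e^{N'}$ with respect to the product law.

It follows that $0\le g_i\le e^{N'}$. Bessel's inequality gives $\sum_Ic(I)^2|\theta_1|^{-2|I|}\le e^{N'}$. As $G_i$ is a forest, distinct sets $I$ give orthogonal functions of $\sigma$. So the part of $g_i$ with $|I|>k$ has $L^2$ norm at most $|\theta_1|^ke^{N'}$. The part with $|I|\le k$ has supremum at most $(2n)^k$.

Put $r_i=\lceil N'\log^{2i}n\rceil$. For $i=1,\dots,K$ in turn, discard the terms of $g_i$ with $|I|>r_i$. The $i$th truncation changes (A.9) by at most
$$2^{|B|}e^{KN'}(2n)^{r_1+\dots+r_{i-1}}|\theta_1|^{r_i}=o(1).$$

What remains is $\sum_Uc(U)f(\partial U)$, where $f$ is computed for $B$ as in Section A.4. The product over $B$ in (A.9) is nonnegative, so $|f(T)|\le Z(B)$. Also $f(T)=0$ unless $T\subseteq V(B)$. It therefore suffices to show that typically
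$$\sum_U|c(U)|=o(1),\tag{A.10}$$
where $U\subseteq G\setminus B$ is nonempty, $\partial U\subseteq V(B)$, and $|U\cap G_i|\le r_K\le n^{1-3\epsilon}$ for all $i$.

*Step 2: decomposition.* Split such a $U$ into edge-disjoint cycles and paths with both ends in $V(B)$. Each of these paths has at least $L$ edges, since adding a shorter one to $B$ would decrease $\delta$.

Orient the cycles and paths, and cut them into maximal monochromatic *segments*. By (G3), each cycle has at least two segments. By (G2), each path has at least $R$. Let $I$ consist of the first edge of every segment. Since $|\xi_e|\le1$, Jensen's inequality gives
$$\mathbb E[\,|c(U)|\mid\Pi,\mathcal S]\le\mathbb E\Big[\prod_i\iota(I\cap G_i)\,\Big|\,\Pi,\mathcal S\Big].\tag{A.11}$$

*Step 3: one machine.* For $z=(x_1,y_1,\dots,x_j,y_j)\in V^{2j}$, let $\chi_i(z)$ indicate the following event. The graph $G_i$ satisfies (G3), and $G_i\setminus H^0$ contains edge-disjoint nontrivial paths from $x_r$ to $y_r$ for $r\le j$. These paths are then unique. Let $I(z)$ be the set of their first edges, and put
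$$h_i(z)=\mathbb E[\chi_i(z)\,\iota(I(z))\mid\Pi^*].$$

By (A.2), as in (★), we have $\mathbb E[\chi_i(z)\mid\Pi^*]\le(4p)^j$. A given set $I$ equals $I(z)$ for at most $j!\,(2\log^2n)^j$ tuples $z$. By Lemma 9 and Markov's inequality, with probability $1-o(1)$ we have, for all $j$,
$$\mathbb E\Big[\sum_{|I|=j}\iota(I)^2\,\Big|\,\Pi^*\Big]\le\big(C(1+S/j)\log n\big)^j.$$
On this event, the Cauchy–Schwarz inequality yields
$$\sum_zh_i(z)^2\le\big(Cp(j+S)\log^3n\big)^j\le n^{-2\epsilon j}\qquad(j\le r_K).\tag{A.12}$$

*Step 4: all machines.* A *shape* is a nonempty list of abstract cycles and paths, with an owner specified for each segment. Fix a shape. By (A.11) and independence given $\Pi^*$, its contribution to (A.10) has conditional mean at most $\sum\prod_ih_i$. The sum is over all placements of the segment ends in $V$.

Each junction of two segments occurs in two different factors $h_i$. Each end of a path occurs in one factor, and we give it a second, constant factor of $\ell^2$ norm at most $\sqrt{2n}$. By Lemma 13(2) and (A.12), the sum is at most
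$$(2n)^{\#\text{paths}}\,n^{-\epsilon\,\#\text{segments}}.$$
Summing over shapes gives at most $\sum_{r\ge1}\zeta^r$, where
$$\zeta=\sum_{j\ge2}(Kn^{-\epsilon})^j+2n\sum_{j\ge R}(Kn^{-\epsilon})^j=o(1).$$
Markov's inequality proves (A.10). ∎

### A.6 Proofs of Theorems 4 and 1

The likelihood ratio of $\mathcal O$ is $\mathbb E_{\mathbb Q}[Z(G)\mid\mathcal O]$. By Propositions 6 and 7, it is typically $1+o(1)$. The total variation distance between the two laws of $\mathcal O$ is therefore
$$\mathbb E_{\mathbb Q}\big(1-\mathbb E_{\mathbb Q}[Z(G)\mid\mathcal O]\big)_+\le\mathbb Q(\mathcal G^c)+o(1).$$
Since $\mathcal O$ contains the owners and the transcript, Theorem 4 follows.

Now take a streaming algorithm and fix its random bits. Let each machine order its edges of the network at random. The concatenation of the $K$ lists is a uniformly random order. The machines simulate the algorithm by broadcasting its memory and its position in the stream. This takes $O(Kq(s+\log n))$ bits, which is at most $n^{\gamma''}$ for some $\gamma''<\gamma$. Letting $n\to\infty$ and then $K\to\infty$ in Theorem 4 proves the detection claim.

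For comparison, let an algorithm accept with probability $\alpha_\pm$ under $\mathbb P$ given $\sigma_u\sigma_v=\pm1$, and with probability $\alpha_0$ under $\mathbb Q$. Run on a random pair, it is a detector. Hence $(\alpha_++\alpha_-)/2=\alpha_0+o(1)$.

Build a second detector as follows. Pick a uniformly random receiver $z$ and use one pass to inspect its neighbors. Reject unless there are exactly two, say $u$ and $v$ in random order. Otherwise run the algorithm on $u,v$, with the two edges at $z$ omitted.

Under both laws, $z$ has exactly two neighbors with probability $c_0+o(1)$, where $c_0=e^{-d}d^2/2$. Under $\mathbb P$, this event tilts the labels by $(1+\theta\sigma_u\sigma_z)(1+\theta\sigma_v\sigma_z)$, up to $o(1)$ in total variation. So $\sigma_u\sigma_v$ has mean $\theta^2+o(1)$.

Isolating the random vertex $z$ changes the law of the network, given the labels and $u,v$, by $o(1)$. Indeed, the density is an average with bounded weights of $\mathbf 1\{z\text{ isolated}\}/\mathbb P(z\text{ isolated}\mid\sigma)$ over $z$, and its variance tends to zero. The same holds under $\mathbb Q$.

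The second detector thus has advantage $c_0\theta^2|\alpha_+-\alpha_-|/2+o(1)$. By the detection claim, $\alpha_+-\alpha_-=o(1)$. ∎

## Appendix B. Proofs for the remaining results

### B.1 Proof of Theorem 2

Take $\gamma<\gamma''<\min(\gamma',1)$ and $t=\lfloor\gamma''\log_dn\rfloor$. The resource bounds follow, and $(d\theta^2)^t\ge n^{1/2+\eta}$ for some $\eta>0$. In the ScBM we may allow self-loops, since the algorithm meets one with probability $o(1)$.

Condition on labels whose sum on each side is at most $\sqrt n\log n$ in absolute value. For either root, let $Z_r$ be the size of the $r$th sphere and $M_r$ the sum of its labels. Since $\mathbb EZ_r\le2d^r$, Step 1 rejects with probability $o(1)$. For the analysis, also stop if $|M_r|>(d|\theta|)^r\log n$.

An unvisited vertex with label $\pm1$ joins the next sphere with probability
$$q_\pm=1-\exp\big(-\tfrac dn(Z_r\pm\theta M_r)+O(Z_r/n^2)\big),$$
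independently of the others. The numbers $n_\pm$ of such vertices satisfy
$$n_++n_-=n-\tilde O(d^t),\qquad|n_+-n_-|=\tilde O\big(\sqrt n+(d|\theta|)^r\big).$$
The conditional mean of $M_{r+1}$ is therefore
$$n_+q_+-n_-q_-=d\theta M_r\big(1+\tilde O(d^t/n)\big)+\tilde O\Big(\frac{d^r}n\big(\sqrt n+(d|\theta|)^r\big)\Big),$$
and its conditional variance is $O(Z_r)$.

We have $|\theta|^{-r}\le d^{r/4}=O(n^{1/4})$. So $M_r/(d\theta)^r$ is a martingale up to a total drift of $o(1)$, and its $r$th martingale increment has variance $O((d\theta^2)^{-r})$. By Doob's inequality, the extra stopping has probability $o(1)$. Moreover, the final value is close in probability to the value at a large fixed radius.

At a fixed radius, the two neighborhoods converge to independent labeled Poisson branching trees. There the same normalized sums are $L^2$-bounded martingales (Kesten and Stigum, 1966). Hence
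$$M^u_tM^v_{t+1}/(d\theta)^{2t+1}\ \Rightarrow\ \sigma_u\sigma_vY,$$
where $Y$ is independent of $(\sigma_u,\sigma_v)$ and is a product of two independent variables of mean one.

The pairs between the last two spheres have not been examined. Given the spheres, $m$ has mean $\frac dn\big(Z^u_tZ^v_{t+1}+\theta M^u_tM^v_{t+1}\big)$ and variance $\tilde O(d^{2t}/n)$. Its fluctuation contributes $\tilde O\big(\sqrt n/(d\theta^2)^t\big)=o(1)$ to $\Theta$. So $\Theta\Rightarrow\sigma_u\sigma_vY$ under $\mathbb P$, while $\Theta\to0$ in probability under $\mathbb Q$.

Finally, $\int_0^\infty[\Pr(Y>x)-\Pr(Y<-x)]\,dx=1$. So some $x_0>0$ with $\Pr(|Y|=x_0)=0$ has $\Pr(Y>x_0)>\Pr(Y<-x_0)$. This threshold gives a positive limiting advantage in both tasks. ∎

### B.2 Proof of Corollary 3

Use the SBM with $d=256$ and $\theta=-1/4$, so that $\gamma=1$. Under both laws there are $(128+o(1))n$ edges with high probability. Under $\mathbb P$, the labels cut a fraction $5/8+o(1)$ of them.

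Under $\mathbb Q$, condition on the number of edges and apply Hoeffding's inequality with a union bound over $2^n$ cuts. With high probability, no cut contains more than a fraction $1/2+\sqrt{(\log2)/256}+o(1)<0.553$ of the edges.

Since $0.89\cdot5/8>0.556$, the algorithm has detection advantage at least $1/3-o(1)$. Theorem 1 now applies. ∎

## Appendix C. Auxiliary lemmas

**Lemma 13.**

*(1) (Bonami's inequality; O'Donnell, 2014, Chapter 9.) Let $r\ge2$, and let $g$ be a multilinear polynomial of degree $k$ in independent uniform signs. Then $\|g\|_r\le(r-1)^{k/2}\|g\|_2$. For one sign $\omega$, we have $\|x+\omega y\|_r^2\le x^2+(r-1)y^2$.*

*(2) (Finner, 1992.) Let $h_1,\dots,h_m$ be nonnegative functions of subsets of finitely many variables with finite ranges. If every variable occurs in exactly two of the functions, then $\sum\prod_ih_i\le\prod_i\big(\sum h_i^2\big)^{1/2}$.*

A mean-zero variable bounded by $a$ is dominated by $a\omega$ in the convex order. So part (1) extends to such variables, as used in Section A.4. It also gives $\|g\|_r\le(Cr)^{k/2}\|g\|_2$ for polynomials in the values $\xi_e$.

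For the last lemma, let $(Y_e)$ be finitely many independent variables with finite ranges. A *pattern* $z$ is an event prescribing nonzero values for $|z|$ of them. The *deficiency* of an event $\mathcal E\subseteq z$ is $\Delta(\mathcal E,z)=-\log_2\Pr(\mathcal E\mid z)\ge0$. Call $(\mathcal E,z)$ *spread* if $\Pr(z'\mid\mathcal E)\le2^{|z'|}\Pr(z')$ for every pattern $z'$ on the other coordinates.

**Lemma 14** (after Göös et al., 2017)**.** *Every event $\mathcal E\subseteq z$ of positive probability can be partitioned, according to the value of $Y$, into parts $\mathcal E_j$ with the following properties. There are patterns $z_j$ on the other coordinates such that each $(\mathcal E_j,z\cap z_j)$ is spread, and*
$$\sum_j\Pr(\mathcal E_j\mid\mathcal E)\big[|z_j|+\Delta(\mathcal E_j,z\cap z_j)\big]\le\Delta(\mathcal E,z)+2.$$

*Proof.* Put $\mathcal R_1=\mathcal E$. Choose a maximal, possibly empty, pattern $z_j$ with $\Pr(z_j\mid\mathcal R_j)\ge2^{|z_j|}\Pr(z_j)$. Put $\mathcal E_j=\mathcal R_j\cap z_j$ and $\mathcal R_{j+1}=\mathcal R_j\setminus\mathcal E_j$, and repeat until no mass remains.

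Maximality makes each part spread. The choice of $z_j$ gives
$$|z_j|+\Delta(\mathcal E_j,z\cap z_j)\le\Delta(\mathcal E,z)-\log_2\Pr(\mathcal R_j\mid\mathcal E).$$
The last term has average at most $\int_0^1\log_2(1/x)\,dx<2$. ∎
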